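# Noisy SGD Forgets Only as Fast as Its Mini-Batches Are Unpredictable

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a user's data from a model should cost less than training again. Chien, Wang, Chen and Li showed that projected noisy SGD with a cyclic batch order achieves this when every individual loss is strongly convex. Full-batch methods need only the training objective to be strongly convex. We show that the mini-batch guarantee cannot be improved in this direction, and determine what replaces it. We construct smooth convex losses with a strongly convex average on which, for every cyclic order, unlearning at noise level $\sigma$ takes $\Theta(\sigma^{-2})$ steps instead of $O(\log(1/\sigma))$. For general stationary schedules, the worst-case forgetting rate equals, up to a constant factor, the value of a game in which an adversary sees the past batches and assigns curvature to the examples. Independent sampling is optimal, and reshuffling every epoch loses the smaller of the condition number and the number of batches. In Rényi divergence, both of these schedules need $\Theta(\sigma^{-1})$ steps.

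## 1 Introduction

Data protection laws let users withdraw their records, including from models already trained on them. Certified unlearning meets such a request by updating the model until its distribution is close to that of a retrained one. Its value depends on how few steps the update takes.

Chien, Wang, Chen and Li [1] both learn and unlearn with projected noisy stochastic gradient descent (PNSGD). They shuffle the $n$ examples once, split them into $N=n/b$ batches of size $b$, and cycle through the batches. If every loss is $m$-strongly convex, the trace of a deleted example shrinks by a factor $1-\eta m$ per step of size $\eta$. If the losses are only convex, their bound decays like $1/(\sigma^2k)$ after $k$ steps, and they call for a better analysis of this case. They prefer the cyclic order to independent batches because it gives a smaller initial $W_\infty$ bound.

In applications such as logistic regression, $m$ comes entirely from the regularizer. The average loss can have a much larger strong convexity constant $\mu$, supplied by the data, and full-batch descent contracts at rate $\eta\mu$. An epoch visits every example, so it is natural to expect that $m$ can be replaced by $\mu$ in [1]. We ask how much of $\mu$ a mini-batch method can use.

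The obstacle is that strong convexity constrains the sum of the Hessians at one point, while an epoch evaluates them at different points. Those points depend on the batch order, because each example leaves a mark on the iterate. A loss can read the marks, infer that it is about to be used, and be flat at exactly that moment. The curvature is then always carried by examples outside the current batch.

We first turn this idea into an explicit dataset that defeats all cyclic orders at once (Theorem 3.1). We then show that convex losses can implement any strategy that assigns curvature according to finitely many past batches, while their average remains exactly quadratic (Lemma 3.4). This determines the worst-case forgetting rate of a general schedule (Theorem 3.3). For the Rényi guarantee used in [1], the rate $1-\eta m$ turns out to be exactly optimal under all three standard schedules (Theorem 3.6).

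| Schedule | $(\epsilon,\delta)$-unlearning | Rényi unlearning |
|---|---|---|
| Cyclic, as in [1] | $\Theta(\sigma^{-2})$ | $\Theta(\sigma^{-2})$ |
| Reshuffled every epoch | $\Theta\big(\frac{\min\{\kappa,N\}}{\eta\mu}\log\frac1\sigma\big)$ | $\Theta(\sigma^{-1})$ |
| Independent batches | $\Theta\big(\frac{1}{\eta\mu}\log\frac1\sigma\big)$ | $\Theta(\sigma^{-1})$ |

*Table 1. Worst-case unlearning steps as $\sigma\to0$, for convex $L$-smooth losses with a $\mu$-strongly convex average. Here $\kappa=L/\mu>2$, $N\ge2$ and $\eta\le1/L$. Constants in the logarithmic entries are absolute. The others depend on the fixed parameters.*

### 1.1 Related Works

**Unlearning and mixing.** Full-batch certificates appear in [2, 3], and recent ones use the curvature of the whole objective [4, 5]. The strongly convex mini-batch guarantees of [1, 6] assume curvature of every loss. The oracle lower bounds of [7] concern independent samples. Altschuler and Talwar [9], building on [8], prove tight mixing bounds for PNSGD. Their $\sigma^{-2}$ lower bound uses a flat objective, so it leaves open what a strongly convex objective provides.

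**Batch schedules.** With independent batches, contraction from average curvature follows from a standard synchronous coupling [10, 11]. Our upper bounds adapt that argument. Shaw and Whalley [12] state a Langevin bound for independent batches under average strong convexity, but require strongly convex batches for reshuffling. Optimization results for shuffling, such as [13, 14], control the error relative to the minimizer. At a fixed step size they leave an additive error, within which a deleted example may still be visible.

**Memory in the iterate.** Storing past samples in the iterate is a known device in lower bounds for generalization [15]. Annamalai [16] encodes the training history in the iterate to defeat hidden-state privacy for nonconvex losses. We use such a memory to move curvature between convex losses. One step uses a classical zero count for power series with bounded coefficients [17], whose connection to self-affine sets is discussed in [18].

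## 2 Preliminaries

We identify a dataset $\mathcal D$ with its losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$. Adjacent datasets differ in one loss. Fix $0\le m<\mu<L$. The class $\mathcal F(m,\mu,L)$ contains the datasets, in any dimension, whose losses are $L$-smooth and $m$-strongly convex and whose average is $\mu$-strongly convex. Throughout,

$$N=n/b\ge2,\qquad 0<\eta\le 1/L,\qquad \kappa=L/\mu,\qquad p=\frac{\mu-m}{L-m},\qquad s^2=2\eta\sigma^2 .$$

Let $\Pi$ be the projection onto the ball $\mathcal C_R$ of radius $R$. Given batches $B_t\subset[n]$ of size $b$, PNSGD iterates

$$x_{t+1}=\Pi\Big(x_t-\frac\eta b\sum_{i\in B_t}\nabla f_i(x_t)+\xi_t\Big),\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,s^2I).\tag{1}$$

The run starts at a fixed point of $\mathcal C_R$ at time $-T$, where $N$ divides $T$. It uses $\mathcal D$ for $t<0$ and the updated dataset $\mathcal D'$ for $t\ge0$. The retrained run $x'_t$ uses $\mathcal D'$ throughout. All losses we construct are $2LR$-Lipschitz on $\mathcal C_R$, so they also have the bounded gradients used in [1].

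**Definition 2.1 (Schedule).** A schedule is a random sequence $(B_t)_{t\in\mathbb Z}$, independent of the data and the noise, with three properties.

1. Its law is invariant under a shift by $N$.
2. The conditional law of $B_t$ given $H_t=(B_{t-1},B_{t-2},\dots)$ is $\pi(\cdot\mid H_t)$, for a kernel $\pi$ that does not depend on $t$.
3. Almost surely, every example is used before time $0$.

The *cyclic* schedule repeats one ordered partition of $[n]$, fixed or random. The *reshuffled* schedule draws a new uniform ordered partition at each multiple of $N$. The *independent* schedule draws a new uniform batch at each step.

**Definition 2.2 (Unlearning time).** Fix $\epsilon\ge0$ and $0<\delta<1/2$. Let $K(\sigma)$ be the least $k$ such that, for all adjacent $\mathcal D,\mathcal D'\in\mathcal F(m,\mu,L)$ and all sufficiently large $T$,

$$\mathbb P(x_k\in E)\le e^\epsilon\,\mathbb P(x'_k\in E)+\delta\quad\text{for all events }E,$$

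and likewise with $x_k$ and $x'_k$ exchanged. For fixed $\alpha>1$ and $\varepsilon>0$, define $K^{\rm RU}(\sigma)$ by requiring instead that the Rényi divergence $D_\alpha$ be at most $\varepsilon$ in both directions.

We count steps rather than epochs. Large $T$ corresponds to the well-trained setting of [1]. A Rényi guarantee implies an $(\epsilon,\delta)$ guarantee with $\epsilon=\varepsilon+\log(1/\delta)/(\alpha-1)$ [19].

### 2.1 Converting Distances and Tests to Privacy Bounds

A gradient step on an $L$-smooth, $\lambda$-strongly convex function is $(1-\eta\lambda)$-Lipschitz, also when $\lambda=0$. Our upper bounds combine this fact with the following result.

**Lemma 2.3 (Privacy amplification by iteration [8, 9]).** Run (1) for $j$ steps from two points at distance $\Delta$, with the same fixed batches and the same convex $L$-smooth losses. The resulting laws satisfy $D_\alpha\le\alpha\Delta^2/(2s^2j)$. By Pinsker's inequality, their total variation distance is at most $\Delta/(2s\sqrt j)$.

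For lower bounds we use two datasets $\mathcal D^+,\mathcal D^-$ adjacent to the same $\mathcal D'$. Let $u_k^\pm$ be the first coordinate of $x_k$ after training on $\mathcal D^\pm$.

**Lemma 2.4 (Sign test).** Put $\beta=\frac12e^{-\epsilon}(\frac12-\delta)$. If $\mathbb P(\pm u_k^\pm\le0)\le\beta$ for both signs, then $(\epsilon,\delta)$-unlearning fails at step $k$ for one of the two datasets.

*Proof.* Otherwise the retrained model gives each of $\{u\le0\}$ and $\{u\ge0\}$ probability at most $e^\epsilon\beta+\delta<1/2$. ∎

We also use a consequence of Hölder's inequality. For every event $E$,

$$D_\alpha(\rho\,\|\,\nu)\ge\frac{\alpha}{\alpha-1}\log\rho(E)-\log\nu(E).\tag{2}$$

## 3 Limits of Certified Unlearning for PNSGD

### 3.1 The Cyclic Schedule

Our first result is explicit and holds at every noise level. Its proof is in Appendix A.

**Theorem 3.1 (One dataset for all cyclic orders).** Suppose $\kappa\ge144(4+\eta\mu N)$. Set

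$$G=\frac R4\min\Big\{L,\sqrt{\frac{\mu b}{\eta}}\Big\},\qquad Z=\frac{\eta G}{120(4b+\eta\mu n)},$$

$$\tau=\frac{N}{\eta\min\{\mu,L/(2b)\}},\qquad T_0=N\Big\lceil\frac\tau N\log\frac RZ\Big\rceil.$$

There are $\mathcal D^+,\mathcal D^-,\mathcal D'\in\mathcal F(0,\mu,L)$ in dimension $n+1$, differing only in example $1$, with the following property. For every cyclic order, every initialization, and all $T\ge T_0$, $\sigma>0$ and $k\ge1$,

$$\mathbb P(\pm u_k^\pm\le0)\le2\exp\Big(-\frac{Z^2}{\eta\sigma^2k}\Big)+2(n+1)(T_0+k+1)\exp\Big(-\frac{Z^2}{\eta\sigma^2\tau}\Big).$$

*Sketch of proof.* Each example raises its own coordinate when it is used, and that coordinate then decays. It is therefore lowest just before the next use. We make the loss flat in an extra coordinate $u$ at that lowest value. At every point of $\mathbb R^{n+1}$, enough losses are curved in $u$ to make the average strongly convex. The algorithm never meets them, so $u$ performs a random walk from where the deleted example left it.

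**Comparison with the convex bound.** For small $\sigma$, the second term is at most the first whenever $2\tau\le k\le Z^2/(\eta\sigma^2)$. One of the two half-spaces has probability at least $1/2$ under retraining. By (2), the Rényi loss in this range is at least $Z^2/(\eta\sigma^2k)-O_\alpha(1)$. This matches the dependence on $\sigma$ and $k$ in [1, Corollary 3.10], which assumes no strong convexity at all. The length $Z$ has order $\min\{\eta G/b,\ G/(\mu n)\}$, the natural scale of influence of one example with gradient norm $G$.

**Comparison with retraining.** The training time $T_0$ does not depend on $\sigma$. At low noise, fine-tuning can therefore cost arbitrarily more than repeating the training. Every loss in the example is $\ell_2$-regularized in all coordinates but one.

### 3.2 General Schedules

Consider the possible ways to distribute the curvature $\mu$ among the examples:

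$$Q=\Big\{q\in[m,L]^n:\frac1n\sum_iq_i=\mu\Big\},\qquad q(B)=\frac1b\sum_{i\in B}q_i .$$

An adversary who sees the history $H$ chooses $q$ so that the next batch receives as little curvature as possible.

**Definition 3.2 (Effective curvature).** Let $V(H)=\min_{q\in Q}\sum_B\pi(B\mid H)\,q(B)$. A schedule has effective curvature $\mu_*$ if $\frac1k\sum_{t=0}^{k-1}V(H_t)$ converges in probability to the constant $\mu_*$.

Every ergodic schedule has an effective curvature, by the ergodic theorem, and $m\le\mu_*\le\mu$.

**Theorem 3.3 (The forgetting rate of a schedule).** Let the schedule have effective curvature $\mu_*>0$. Then

$$\limsup_{\sigma\to0}\frac{K(\sigma)}{\log(1/\sigma)}\le\frac{1}{1-\eta L/2}\cdot\frac1{\eta\mu_*}.$$

If $\eta<1/L$, then also

$$\liminf_{\sigma\to0}\frac{K(\sigma)}{\log(1/\sigma)}\ge\frac{\eta L}{-\log(1-\eta L)}\cdot\frac1{\eta\mu_*}.$$

If $\mu_*=0$ and $\eta<1/L$, the ratio tends to infinity.

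Both prefactors tend to $1$ as $\eta L\to0$. They lie in $[0.72,\,4/3]$ when $\eta\le1/(2L)$.

The lower bound requires actual losses that play the adversary's strategy. A *rule of depth $\ell$* is a map $\hat q$ from $\ell$-tuples of batches to $Q$. Write

$$\hat q_t=\hat q(B_{t-1},\dots,B_{t-\ell}),\qquad \Gamma_k=\prod_{t=0}^{k-1}\big(1-\eta\,\hat q_t(B_t)\big).$$

**Lemma 3.4 (Every rule is realized by convex losses).** Fix a rule $\hat q$ and an integer $J\ge1$. There are constants $W,a,\sigma_0,T_1>0$ and datasets $\mathcal D^+,\mathcal D^-,\mathcal D'\in\mathcal F(m,\mu,L)$, differing only in example $1$, for which the following holds. Let $\sigma\le\sigma_0$ and $T\ge T_1$, and fix any batch sequence with $1\in B_{-1}\cup\dots\cup B_{-J}$. Then, for every $k\geq0$ with $\Gamma_k>0$,

$$\mathbb P\Big(\pm u_k^\pm\le\frac{W\Gamma_k}4\Big)\le(k+1)e^{-a/\sigma^2}+\frac{64s^2k}{W^2\Gamma_k^2}.\tag{3}$$

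The three averages are quadratic, and their condition number can be made arbitrarily close to $1$.

The lemma and the theorem are proved in Appendices B and C.

*Sketch of proof.* Couple two runs with the same batches and noise. The curvatures of the losses along the segment between them are fixed before the next batch is drawn. The batch therefore receives at least $V(H_t)$ in expectation, which gives the upper bound. For the lower bound, finitely many moving averages stored in the iterate determine the last $\ell$ batches. Each loss reads them and takes the curvature that $\hat q$ prescribes. Rules of large depth approximate the optimal strategy.

**Corollary 3.5 (Standard schedules).** The independent schedule has $\mu_*=\mu$. The cyclic schedule has $\mu_*=\max\{m,\ N\mu-(N-1)L\}$, as does every schedule whose next batch is determined by its past. The reshuffled schedule has

$$\mu_*=m+\frac{L-m}{N}\sum_{j=0}^{N-1}\frac{(pN-j)_+}{N-j},\qquad\text{and}\qquad \frac12\le\frac{\mu_*-m}{(\mu-m)\max\{p,1/N\}}\le2.$$

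The proof is in Appendix D. For $m=0$, reshuffling guarantees contraction only during the first $\lceil N/\kappa\rceil$ steps of each epoch. After that, the examples already used can carry all the curvature.

### 3.3 Rényi Unlearning

Rényi divergence is sensitive to rare events, including the event that a random schedule behaves cyclically for a while. The next result is proved in Appendix E.

**Theorem 3.6 (Rényi unlearning times).** Suppose $p\le1-1/N$, and let $\sigma\to0$.

1. If $m>0$, each of the three standard schedules satisfies
$$K^{\rm RU}(\sigma)=(1+o(1))\,\frac{\log(1/\sigma)}{-\log(1-\eta m)}.$$
For the cyclic schedule, the same formula holds for $K(\sigma)$.
2. If $m=0$, the cyclic schedule has $K(\sigma)=\Theta(\sigma^{-2})$ and $K^{\rm RU}(\sigma)=\Theta(\sigma^{-2})$.
3. If $m=0$, the reshuffled and independent schedules have $K^{\rm RU}(\sigma)=\Theta(\sigma^{-1})$.

The assumption holds whenever $\kappa\ge2$, and it is necessary. If it fails, every batch loss is strongly convex with constant $N\mu-(N-1)L>m$.

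*Sketch of proof.* Let $m=0$. A random schedule repeats one partition for $k$ steps with probability $e^{-O(k)}$, and on that event the trace survives. The retrained model shows a comparable trace with probability $e^{-\Omega(1/\sigma)}$. These probabilities balance when $k$ has order $1/\sigma$.

**What an improvement requires.** Among the three schedules, improving the rate of [1, Corollary 3.7] requires changing both the schedule and the accounting. Conversion from Rényi divergence to a fixed $(\epsilon,\delta)$ by the formula in Section 2 needs $\alpha\ge1+\log(1/\delta)/\epsilon$. Since $D_\alpha$ increases with $\alpha$, Theorem 3.6 applies however $\alpha$ is tuned. A direct $(\epsilon,\delta)$ analysis with independent batches reaches a rate of order $\eta\mu$.

**Without convexity.** The gap widens if individual losses may be slightly nonconvex. For $m<0$, we read $m$-strong convexity as convexity of $f_i-\frac m2\|\cdot\|^2$. The proof is in Appendix F.

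**Proposition 3.7.** Let $-L\le m<0<\mu<L$, $p\le1-1/N$ and $\eta\le\mu/L^2$. The cyclic schedule has $K(\sigma)\ge\exp(\Omega(\sigma^{-2}))$, while the independent schedule has $K(\sigma)=O(\log(1/\sigma))$.

## 4 Limitations and Conclusion

**Limitations.** Our lower bounds concern PNSGD continued with its training parameters, and do not apply to every unlearning algorithm. The losses are designed for the worst case and have dimension greater than $n$. We do not claim that logistic regression behaves this way. Apart from Theorem 3.1, the lower bounds are asymptotic, and the noise level at which they take effect may be very small. We leave open whether some other schedule achieves $K^{\rm RU}=o(1/\sigma)$ when $m=0$.

**Conclusion.** Strong convexity of the objective does not improve the worst-case rates of Chien et al. for their algorithm. A mini-batch method is guaranteed only the curvature that cannot be steered away from its next batch by an observer of the previous ones. Under this weaker assumption, the cyclic order is the slowest of the three standard schedules and independent sampling is the fastest.

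## A Proof of Theorem 3.1

In the appendices, $\xi_t^u$ is the first coordinate of $\xi_t$, and $S_t=\sum_{j=0}^{t-1}\xi_j^u$. We treat $\mathcal D^+$ with an arbitrary initialization. The reflection $u\mapsto-u$ then gives the claims for $\mathcal D^-$.

**Step 1: the losses.** Put $c=1-\eta\mu$, $h=\eta G/b$ and $\zeta=4/\kappa$. Define

$$\omega_j=h\,\frac{c^j-c^{N-1}}{1-c^N}\in[0,h]\quad(0\le j<N),\qquad \theta=\frac1N\sum_{j=0}^{N-1}\omega_j.$$

Summing the geometric series gives

$$\theta=\frac{h}{N(1-c)}\Big(1-\frac{N}{\sum_{j=0}^{N-1}c^{-j}}\Big).$$

Since $c^{-j}\ge1+j(1-c)$, the sum in the denominator is at least $N(1+(N-1)(1-c)/2)$. Hence

$$120Z=\frac{h}{4+\eta\mu N}\le\frac{h}{\frac{2N}{N-1}+N(1-c)}\le\theta\le\min\Big\{h,\frac{G}{\mu n}\Big\}.$$

The assumption on $\kappa$ and the choice of $G$ now give

$$\zeta h\le\frac{\theta}{36},\qquad n\theta^2\le nh\theta\le\frac{\eta G^2}{\mu b}\le\frac{R^2}{16}.\tag{4}$$

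For $x=(u,z)\in\mathbb R\times\mathbb R^n$, let

$$w_i=z_i-\frac1n\sum_{i'}z_{i'}+\theta,\qquad r_i=\Big(u^2+w_i^2+\frac\zeta n\|w\|^2\Big)^{1/2}.$$

The dataset $\mathcal D'$ consists of

$$f_i(u,z)=\frac\mu2\|z\|^2-Gw_i+\frac L4\Big(r_i-\frac\theta4\Big)_+^2.$$

In $\mathcal D^\pm$, add $\frac L4(u\mp\theta/20)^2$ to $f_1$.

**Step 2: membership in $\mathcal F(0,\mu,L)$.** The function $y\mapsto\frac L4(\|y\|-\theta/4)_+^2$ is a multiple of the squared distance to a ball. It is convex and $L/2$-smooth, and its Hessian is at least $\frac L4I$ where $\|y\|\ge\theta/2$. The last term of $f_i$ composes it with the affine map

$$(u,z)\mapsto\big(u,\ w_i,\ \sqrt{\zeta/n}\,w\big).$$

The linear part of this map has squared norm at most $\max\{1,\,1-1/n+\zeta/n\}=1$. The remaining terms, including the addition to $f_1$, are together convex and $L/2$-smooth. Thus all losses are convex and $L$-smooth. Their gradients at $0$ have norm at most $G+L\theta\le LR$, so they are $2LR$-Lipschitz on $\mathcal C_R$.

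We claim that at every point, at least $\zeta n$ indices have $r_i\ge\theta/2$. If $\zeta\|w\|^2/n\ge\theta^2/4$, all indices do. Otherwise, let $\varphi$ be the fraction of indices with $w_i\ge\theta/2$. By Cauchy–Schwarz,

$$\theta=\frac1n\sum_iw_i\le\frac\theta2+\sqrt{\varphi\|w\|^2/n},$$

so $\varphi\ge n\theta^2/(4\|w\|^2)>\zeta$. This proves the claim.

Along a line with direction $(\dot u,\dot z)$, the average loss has a Lipschitz derivative. By the claim, its second derivative is almost everywhere at least

$$\mu\|\dot z\|^2+\frac{\zeta L}{4}\dot u^2=\mu(\|\dot z\|^2+\dot u^2).$$

The average is therefore $\mu$-strongly convex.

**Step 3: a Gaussian trajectory.** Fix a cyclic order. Remove the projection and the terms containing $r_i$ from (1). Without noise, the resulting recursion for $z$ is

$$z_{t+1}=cz_t+h\big(\mathbf 1_{B_t}-\tfrac1N\mathbf 1\big).$$

It has the periodic solution $z^\star_{t,i}=\omega_j-\theta$, where $0\le j<N$ is determined by $i\in B_{t-1-j}$. Indeed, the vector with entries $hc^j/(1-c^N)$ solves $y_{t+1}=cy_t+h\mathbf 1_{B_t}$, and $z_t^\star$ is that vector minus its mean. At $z_t^\star$ we have $w_i=\omega_j$. Consequently, by (4),

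$$w_i=0\ \text{ for } i\in B_t,\qquad \frac\zeta n\|w\|^2\le\zeta h\theta\le\frac{\theta^2}{36},\qquad\|z_t^\star\|\le\|w\|\le\frac R4.$$

Let $\tilde x_t=(\tilde u_t,\tilde z_t)$ solve the same simplified recursion with noise, starting in the infinite past. Each coordinate of $\tilde z_t-z_t^\star$ is a centered Gaussian of variance $s^2/(1-c^2)\le s^2\tau$.

Before time $0$, the quantity $\tilde u_t-\theta/20$ is multiplied by $1-\eta L/(2b)$ once per epoch. For $t\le0$, it is therefore a centered Gaussian of variance at most $2bNs^2/(\eta L)\le s^2\tau$. For $t\ge0$, we have $\tilde u_t=\tilde u_0+S_t$.

Let $\mathcal E$ be the event that all of the following hold:

- $\|\tilde z_t-z_t^\star\|_\infty<2Z$ for $-T_0\le t\le k$;
- $|\tilde u_t-\theta/20|<2Z$ for $-T_0\le t\le0$;
- $|S_t|<2Z$ for $0\le t\le k$.

Apply a Gaussian union bound to the first two conditions and the Gaussian maximal inequality to the third. This bounds $\mathbb P(\mathcal E^c)$ by the expression in the theorem.

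**Step 4: comparison with PNSGD.** Recall that $Z\le\theta/120$. On $\mathcal E$, for $-T_0\le t\le k$ and $i\in B_t$,

$$r_i(\tilde x_t)^2\le\Big(\frac\theta{12}\Big)^2+\Big(\frac\theta{30}\Big)^2+\Big(\frac\theta6+\frac\theta{60}\Big)^2<\frac{\theta^2}{16}.$$

Also $\|\tilde x_t\|\le\theta/12+R/4+\sqrt n\,\theta/60<R$. The removed terms have zero gradient and the projection is inactive. Thus $\tilde x$ is a trajectory of (1) on this time interval.

Drive the actual run with the same noise. Every step is nonexpansive. During training, the batch containing example $1$ is $\min\{\mu,L/(2b)\}$-strongly convex, so its step contracts by $1-N/\tau$. On $\mathcal E$,

$$\|x_k-\tilde x_k\|\le2Re^{-T_0/\tau}\le2Z.$$

Hence $u_k^+>\theta/20-6Z\ge0$. ∎

## B Proof of Lemma 3.4

**Step 1: recording the batches.** Let $c=1-\eta\mu\in(0,1)$. Choose $n_0$ with $c^{n_0/2}<1-\sqrt c$. Choose distinct $\lambda_1,\dots,\lambda_{n_0}\in(\mu,L)$, and put $c_j=1-\eta\lambda_j\in(0,c)$. For $G>0$, define $\Phi(H_t)\in\mathbb R^{n\times n_0}$ and $\bar u_t\in\mathbb R$ by

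$$\Phi(H_t)_{ij}=\frac{\eta G}b\sum_{r\ge0}c_j^r\,\mathbf 1[i\in B_{t-1-r}],\qquad \bar u_t=\frac{\eta G}b\sum_{r<\min\{t,0\}}c^{t-1-r}\,\mathbf 1[1\in B_r].$$

Fix $G$ so small that $G\sqrt{n_0+1}\le LR$ and that $\bar x_t=(\bar u_t,\Phi(H_t))$ has norm at most $R/2$ for all batch sequences and all $t$.

The map $\Phi$ is injective. Suppose two histories have the same image, and example $i$ has different membership sequences in them. Subtract the two generating series and divide by the lowest power present. This gives a power series $F$ with coefficients in $\{-1,0,1\}$, with $|F(0)|=1$, and with zeros at $c_1,\dots,c_{n_0}$. Jensen's formula on the circle of radius $\sqrt c$ yields the contradiction

$$1=|F(0)|\le\frac1{1-\sqrt c}\prod_j\frac{c_j}{\sqrt c}\le\frac{c^{n_0/2}}{1-\sqrt c}<1.$$

The space of histories is compact in the product topology, and $\Phi$ is continuous. For each $\ell$-tuple $\omega$ of batches, let $E_\omega$ be the image of the histories beginning with $\omega$. These finitely many sets are compact and disjoint.

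Choose $\varrho>0$ and smooth functions $\chi_\omega$ with values in $[0,1]$ and disjoint compact supports, such that $\chi_\omega=1$ within distance $\varrho$ of $E_\omega$. Set

$$q(z)=\mu\mathbf 1+\sum_\omega\chi_\omega(z)\big(\hat q(\omega)-\mu\mathbf 1\big).$$

Then $q(z)\in Q$ for every $z$, and $q(z)=\hat q_t$ whenever $\|z-\Phi(H_t)\|\le\varrho$.

Below, $C$ denotes constants independent of $W\in(0,1]$, $\sigma$, $T$, $k$ and the batch sequence. A nonnegative $C$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Cg$. Applying this to $q_i-m$ and $L-q_i$ gives

$$\|\nabla q_i\|^2\le C\min\{q_i-m,\ L-q_i\}.\tag{5}$$

**Step 2: the losses.** Let $\iota=\frac12\min\{p,1-p\}$. Fix a smooth even function $\phi_1$ that equals $u^2/2$ on $[-1,1]$, is constant outside a bounded interval, and satisfies $-\iota\le\phi_1''\le1$. It is obtained by integrating twice a suitable even, compactly supported function of integral zero.

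Put $\phi(u)=W^2\phi_1(u/W)$, so that $|\phi|\le CW^2$ and $|\phi'|\le CW$. The dataset $\mathcal D'$ consists of

$$f_i(u,z)=\frac\mu2u^2+\sum_{i',j}\frac{\lambda_j}2z_{i'j}^2-G\sum_jz_{ij}+\big(q_i(z)-\mu\big)\phi(u).\tag{6}$$

In $\mathcal D^\pm$, replace $f_1$ by $f_1\mp Gu$.

The last terms of (6) sum to zero over $i$. Each average is therefore quadratic, with Hessian eigenvalues $\mu$ and $\lambda_j$. The $\lambda_j$ may be chosen arbitrarily close to $\mu$.

We next check that $mI\preceq\nabla^2f_i\preceq LI$. The $uu$ entry is $h_i=\mu+(q_i-\mu)\phi''$. If $\phi''\ge0$, it lies between $\mu$ and $q_i$. Otherwise it lies within $\iota(L-m)$ of $\mu$. Both $\mu-m$ and $L-\mu$ are at least $2\iota(L-m)$, so in either case

$$h_i-m\ge\iota(q_i-m),\qquad L-h_i\ge\iota(L-q_i).\tag{7}$$

The $zz$ block is within $CW^2$ of a diagonal matrix with entries $\lambda_j$. For small $W$, its spectrum lies in $[m+g_0,L-g_0]$, where $g_0>0$ does not depend on $W$.

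The off-diagonal block is $\phi'\nabla q_i$. By (5) and (7), its squared norm is at most $g_0\min\{h_i-m,L-h_i\}$ once $W$ is small. Taking Schur complements proves both Hessian bounds. The gradients at $0$ have norm at most $G\sqrt{n_0+1}\le LR$, which gives the Lipschitz bound on $\mathcal C_R$.

**Step 3: the dynamics.** The sequence $\bar x_t$ solves (1) without the noise, the projection and the last term of (6). That simplified update is $c$-Lipschitz, and the omitted term has gradient norm at most $CW$. Let $y_t$ be the point whose projection is $x_t$. Since $\bar x_{t+1}\in\mathcal C_R$,

$$\|x_{t+1}-\bar x_{t+1}\|\le\|y_{t+1}-\bar x_{t+1}\|\le c\|x_t-\bar x_t\|+CW+\|\xi_t\|.$$

For $t\ge0$, it follows that

$$\|y_t-\bar x_t\|\le2Rc^T+\frac{CW}{1-c}+\sum_{r=0}^{t+T-1}c^r\|\xi_{t-1-r}\|.$$

The first term is at most $W$ once $T\ge T_1$, for a suitable $T_1$. The sum has mean at most $s\sqrt d/(1-c)$, where $d=nn_0+1$. It is also an $s/\sqrt{1-c^2}$-Lipschitz function of the standardized noise. By Gaussian concentration, it exceeds $W$ with probability at most $e^{-a/\sigma^2}$ when $\sigma\le\sigma_0$. Here $a$, $\sigma_0$ and $T_1$ depend on $W$.

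Thus, outside an event of probability $(k+1)e^{-a/\sigma^2}$, we have $\|y_t-\bar x_t\|\le C_1W$ for $0\le t\le k$. The constant $C_1\geq1$ does not depend on $W$. Now fix $W$ small enough for Step 2 and such that

$$C_1W\le\min\{\varrho,R/2\},\qquad (C_1+1)W\le\frac{\eta G}{b}c^{J-1}.$$

Outside the exceptional event, the projection is inactive and $q(z_t)=\hat q_t$ at these times. Moreover, $\bar u_0\ge\eta Gc^{J-1}/b$. Therefore

$$u_0\ge W,\qquad u_{t+1}=\Psi_{\hat q_t(B_t)}(u_t)+\xi_t^u\quad(0\le t<k),\tag{8}$$

where $\Psi_\lambda(u)=u-\eta\mu u-\eta(\lambda-\mu)\phi'(u)$. For $\lambda\in[m,L]$, the argument for (7) gives $\Psi_\lambda'\ge1-\eta L\ge0$. On $[-W,W]$, we have $\Psi_\lambda(u)=(1-\eta\lambda)u$.

**Step 4: the trace.** Define $v_0=W/2$ and $v_{t+1}=(1-\eta\hat q_t(B_t))v_t+\xi_t^u$. Then

$$v_t=\frac{W\Gamma_t}2+\sum_{j=0}^{t-1}\gamma_{t,j}\,\xi_j^u,\qquad 0\le\gamma_{t,0}\le\dots\le\gamma_{t,t-1}=1.$$

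By summation by parts, the sum is a convex combination of the differences $S_t-S_j$. Its absolute value is at most $2\max_{j\le k}|S_j|$ for $t\le k$.

By Kolmogorov's inequality, $\max_{j\le k}|S_j|<W\Gamma_k/8$ except with probability $64s^2k/(W\Gamma_k)^2$. In that case $|v_t|\le W$ for all $t\le k$, and $v_k>W\Gamma_k/4$. Since each $\Psi_\lambda$ is nondecreasing, (8) gives $u_t\ge v_t$ by induction. This proves (3). ∎

## C Proof of Theorem 3.3

**Upper bound.** Use the same batches and noise in both runs, and let $\Delta_t=x_t-x_t'$. For $t\ge0$, both runs use the losses $f_i$ of $\mathcal D'$. Set

$$q_{t,i}=\frac{\langle\nabla f_i(x_t)-\nabla f_i(x_t'),\Delta_t\rangle}{\|\Delta_t\|^2},$$

with $q_{t,i}=\mu$ if $\Delta_t=0$. Co-coercivity of the batch gradient and nonexpansiveness of $\Pi$ give

$$\|\Delta_{t+1}\|^2\le\big(1-\eta(2-\eta L)\,q_t(B_t)\big)\|\Delta_t\|^2.\tag{9}$$

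The vector $q_t$ lies in $[m,L]^n$ and has mean at least $\mu$, so it dominates some element of $Q$ coordinatewise. It is determined by earlier batches and noise. The conditional mean of $q_t(B_t)$ given these is therefore at least $V(H_t)$.

Fix $0<\gamma<\mu_*$. Chebyshev's inequality for martingale differences bounded by $L$ gives

$$\mathbb P\Big(\frac1k\sum_{t=0}^{k-1}q_t(B_t)<\mu_*-\gamma\Big)\le\mathbb P\Big(\frac1k\sum_{t=0}^{k-1}V(H_t)<\mu_*-\frac\gamma2\Big)+\frac{4L^2}{k\gamma^2}.$$

This tends to $0$ uniformly over the datasets and $T$. Take

$$k=\Big\lceil\frac{(1+\gamma)\log(1/\sigma)}{\eta(1-\eta L/2)(\mu_*-\gamma)}\Big\rceil.$$

By (9), $\|\Delta_k\|\le2R\sigma^{1+\gamma}$ with probability $1-o(1)$. Apply Lemma 2.3 conditionally for one more step. The total variation distance at time $k+1$ is $o(1)$, so $K(\sigma)\le k+1$ for small $\sigma$. Let $\gamma\to0$.

**Lower bound.** Fix $0<\gamma<1$, and take $\beta$ from Lemma 2.4. Let $q^*_H$ be the first vertex of the polytope $Q$, in a fixed ordering, that attains $V(H)$. This is a measurable function of $H$.

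Draw $H$ from the average of the laws of $H_0,\dots,H_{N-1}$. Let $\hat q$ be the conditional expectation of $q^*_H$ given the $\ell$ most recent batches. On tuples of probability zero, set $\hat q=\mu\mathbf 1$. Since $Q$ is convex, $\hat q$ is a rule. By martingale convergence, we can choose $\ell$ such that $\mathbb E\|\hat q-q^*_H\|_\infty\le\gamma\beta/4$.

For $k$ divisible by $N$, write

$$\frac1k\sum_{t=0}^{k-1}\hat q_t(B_t)\le\frac1k\sum_{t=0}^{k-1}q^*_{H_t}(B_t)+\frac1k\sum_{t=0}^{k-1}\|\hat q_t-q^*_{H_t}\|_\infty.$$

The first average on the right tends to $\mu_*$ in probability, because $q^*_{H_t}(B_t)-V(H_t)$ are bounded martingale differences. By shift invariance and Markov's inequality, the second exceeds $\gamma$ with probability at most $\beta/4$.

Put $\Lambda=-\log(1-\eta L)/(\eta L)$. Concavity of the logarithm gives $1-\eta\lambda\ge e^{-\Lambda\eta\lambda}$ for $0\le\lambda\le L$. Let $k_\sigma$ be the largest multiple of $N$ with

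$$k_\sigma\le\frac{(1-\gamma)\log(1/\sigma)}{\Lambda\eta(\mu_*+2\gamma)}.$$

With probability at least $1-\beta/4-o(1)$, we have $\Gamma_k\ge\Gamma_{k_\sigma}\ge\sigma^{1-\gamma}$ for all $k\le k_\sigma$.

Choose $J$ such that $1\in B_{-1}\cup\dots\cup B_{-J}$ with probability at least $1-\beta/4$, and apply Lemma 3.4. On the intersection of these two events, the right side of (3) is $O(\sigma^{2\gamma}\log(1/\sigma))$. Hence $\mathbb P(\pm u_k^\pm\le0)\le\beta/2+o(1)$, uniformly for $k\le k_\sigma$ and $T\ge T_1$. Lemma 2.4 gives $K(\sigma)>k_\sigma$ for small $\sigma$. Let $\gamma\to0$. This also covers $\mu_*=0$. ∎

## D Proof of Corollary 3.5

For independent batches, $\mathbb E\,q(B)=\mu$ for every $q\in Q$.

Suppose the next batch is uniform among the $b$-subsets of a known set of $(N-j)b$ examples. Subtract $m$ from every $q_i$, leaving a total of $pn(L-m)$. The $jb$ excluded examples can absorb up to $jb(L-m)$ of it. Therefore

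$$V=m+(L-m)\frac{(pN-j)_+}{N-j}.$$

Taking $j=N-1$ gives the formula for a determined next batch.

For reshuffling, we first check property 2 of Definition 2.1. The history determines $t\bmod N$ almost surely. Indeed, a block of $N$ batches that straddles two epochs partitions $[n]$ with probability at most $1/2$, and alternate such blocks are independent. Only the true alignment makes all past blocks partitions.

Averaging $V$ over $j=t\bmod N$ gives the stated sum. Each summand is at most $p$, and at most $\lceil pN\rceil\le2\max\{pN,1\}$ are nonzero. This proves the upper estimate. The sum is at least its first term, $p$. It is also at least $\frac1N\int_0^{pN}(pN-y)\,dy=p^2N/2$. This proves the lower estimate. ∎

The logarithmic entries of Table 1 follow from Theorem 3.3. To cover $\eta=1/L$ with absolute constants, apply its lower bound to the subclass $\mathcal F(0,\mu,L/2)$.

## E Proof of Theorem 3.6

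**Upper bounds.** Use the coupling of Appendix C. Condition on $x_k$, $x_k'$ and the batch sequence, and apply Lemma 2.3 for $j$ further steps. Since $e^{(\alpha-1)D_\alpha}$ is jointly convex,

$$e^{(\alpha-1)D_\alpha(x_{k+j}\|x'_{k+j})}\le\mathbb E\exp\Big(\frac{\alpha(\alpha-1)\|\Delta_k\|^2}{2s^2j}\Big).\tag{10}$$

The same bound holds in the other direction.

For part 1, take $j=1$ and use $\|\Delta_k\|\le2R(1-\eta m)^k$. For part 2, take $k=0$ and use $\|\Delta_0\|\le2R$. These are the arguments of [1, 9]. Pinsker's inequality gives the corresponding bounds on $K$.

For part 3, $B_t$ is uniform and independent of the past whenever $N$ divides $t$. By (9), $\mathbb E\|\Delta_k\|^2\le4R^2e^{-\eta\mu k/N}$. Take $j=k$ in (10), and put $A=2\alpha(\alpha-1)R^2/(s^2k)$. Since $e^{Ay}\le1+ye^A$ for $0\le y\le1$,

$$(\alpha-1)D_\alpha(x_{2k}\|x'_{2k})\le\exp(A-\eta\mu k/N).$$

For $k=\lceil(2\alpha R/s)\sqrt{N/(\eta\mu)}\rceil$, we have $A\le\eta\mu k/(2N)$, so the right side tends to $0$. Thus $K^{\rm RU}=O(1/\sigma)$.

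**A rule for the lower bounds.** If the last $N-1$ batches are disjoint, assign $m$ to the $b$ examples outside their union. Assign $m+\frac N{N-1}(\mu-m)$ to the others. This value is at most $L$, because $p\le1-1/N$. If the batches are not disjoint, assign $\mu$ to every example. Apply Lemma 3.4 to this rule with $J=N$.

Let $\mathcal A_k$ be the event that $B_{-N},\dots,B_{-1}$ partition $[n]$ and that $B_t=B_{t-N}$ for $0\le t<k$. On $\mathcal A_k$, we have $\Gamma_k=(1-\eta m)^k$.

**The cyclic schedule.** Here $\mathcal A_k$ always holds. If $m=0$, the right side of (3) is at most $\beta$ for $k\le\beta W^2/(128s^2)$ and small $\sigma$. If $m>0$, fix $0<\gamma<1$. The right side is then $o(1)$, uniformly over $k$ with $(1-\eta m)^k\ge\sigma^{1-\gamma}$.

Lemma 2.4 gives the lower bounds on $K$ in parts 1 and 2. They hold for every $\epsilon$ with $\delta=1/4$, so the conversion in Section 2 transfers them to $K^{\rm RU}$.

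**Reshuffled and independent schedules.** For both schedules,

$$\mathbb P(\mathcal A_k)\ge\binom nb^{-(k+N)}.$$

We need a tail bound for the first coordinate $u'_t$ of the retrained run. The losses (6) satisfy $\partial_uf_i(0,z)=0$ and $0\le\partial_u^2f_i\le L$, and their $u$-derivatives average to $\mu u$. We can therefore write $\partial_uf_i(x'_t)=\tilde q_{t,i}u'_t$, where $\tilde q_t\in[0,L]^n$ has mean $\mu$ and is determined by the past. Projection onto the ball cannot increase $|u|$. Hence, for $j\le T$,

$$|u'_k|\le R\prod_{t=k-j}^{k-1}\big(1-\eta\tilde q_t(B_t)\big)+\sum_{t=k-j}^{k-1}|\xi_t^u|.$$

Every factor lies in $[0,1]$, and those with $N\mid t$ have conditional mean $1-\eta\mu$. The product thus has mean at most $(1-\eta\mu)^{\lfloor j/N\rfloor}$.

For $0<v\le R$, choose $j=\lfloor v/(4s)\rfloor$. The sum has mean at most $v/4$ and is $s\sqrt j$-Lipschitz in the standardized noise. For $T\ge R/(4s)$, Markov's inequality and Gaussian concentration give

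$$\mathbb P(u'_k>v)\le\frac{2R}v(1-\eta\mu)^{\lfloor j/N\rfloor}+e^{-v/(8s)}\le\frac Cv\,e^{-a'v/\sigma},$$

where $C,a'>0$ do not depend on $v$, $k$, $\sigma$ or $T$.

Take $v=W(1-\eta m)^k/4$. Whenever the right side of (3) is at most $1/2$ on $\mathcal A_k$, we have $\mathbb P(u_k^+>v)\ge\mathbb P(\mathcal A_k)/2$. Since $\log(1/v)=O(k+1)$, inequality (2) yields

$$D_\alpha(x_k\|x'_k)\ge\frac{a'W(1-\eta m)^k}{4\sigma}-C'(k+1).\tag{11}$$

If $m=0$, consider $k\le a'W/(8C'\sigma)$. If $m>0$, consider $k$ with $(1-\eta m)^k\ge\sigma^{1-\gamma}$. In either range, the right side of (3) tends uniformly to $0$, and that of (11) tends uniformly to infinity. This proves part 3. Letting $\gamma\to0$ completes part 1. ∎

## F Proof of Proposition 3.7

Steps 1–3 of Appendix B do not use $m\ge0$. Apply them to the rule of Appendix E. For the cyclic schedule, (8) reads $u_0\ge W$ and $u_{t+1}=\Psi_m(u_t)+\xi_t^u$.

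The map $\Psi_m$ is nondecreasing, and $\Psi_m(W)=W+\eta|m|W$. Thus $u_t\ge W$ as long as every $\xi_t^u\ge-\eta|m|W$. A union bound gives $\mathbb P(\pm u_k^\pm\le0)\le(2k+1)e^{-a''/\sigma^2}$ for some $a''>0$. Lemma 2.4 proves the lower bound.

For independent batches, unbiasedness and $L$-smoothness give

$$\mathbb E\|\Delta_{t+1}\|^2\le(1-2\eta\mu+\eta^2L^2)\,\mathbb E\|\Delta_t\|^2\le(1-\eta\mu)\,\mathbb E\|\Delta_t\|^2.$$

A gradient step is $2$-Lipschitz. Comparing the two Gaussians at the next step bounds the total variation distance at time $k+1$ by $\mathbb E\|\Delta_k\|/s\le2R(1-\eta\mu)^{k/2}/s$. This is at most $\delta$ for some $k=O(\log(1/\sigma))$. ∎
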